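# Exact performance bound for Approximate Optimistic Policy Iteration with temporally constrained errors

Claude

*Autonomous unpublished manuscript*

Scherrer and Thiery (2010) show that Approximate Optimistic Policy Iteration with errors at most $\epsilon$ has asymptotic loss at most $2\gamma\epsilon/(1-\gamma)^2$, whatever weights $\lambda_n$ it puts on the $n$-step backups. Their errors may change arbitrarily between iterations. This note determines how far the bound can be improved when they may not.

We compute the exact worst-case loss under every bounded, shift-invariant constraint on the sequence of errors, imposed separately at each state-action pair (Theorems 1 and 2). The answer involves only two consecutive errors and only the first weight $\lambda_1$. For a given range of errors, no such constraint lowers the bound below $1-\gamma\lambda_1$ times its value. A fixed bias gives exactly this factor. On a suitable finite MDP, it makes every late policy nearly that bad, from every initialization (Theorem 3). The same happens with an actual least-squares fit (Corollary 1).

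The unconstrained bound, in its state-value form, is known to be tight for Policy Iteration (Bertsekas and Tsitsiklis, 1996, Example 6.4), Value Iteration (Scherrer and Lesner, 2012) and Modified Policy Iteration (Lesner and Scherrer, 2013). The last of these examples uses an infinite chain, a chosen initialization, chosen ties and errors that travel along the chain. Russo (2020) adapts the chain to obtain a loss of order $\epsilon/(1-\gamma)^2$ for Policy Iteration with a fixed state aggregation. We borrow the chain from these works, and from Russo the idea of producing the errors by aggregation. Temporal structure also appears in upper bounds for other algorithms, through averages of errors (Azar et al., 2012) or their successive differences (Chan et al., 2020).

**Setting** All MDPs are finite, with reward $r$ and discount $\gamma\in(0,1)$. We write $B_\pi Q=r+\gamma P_\pi Q$, where $P_\pi$ is the transition matrix of $\pi$ on state-action pairs. The weights $\lambda_n\ge0$ sum to 1. We allow $n=\infty$, with $(B_\pi)^\infty Q=Q^\pi$ and $\gamma^\infty=0$, and we set $\beta=\sum_n\lambda_n\gamma^n$. The algorithm is

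$$\pi_{k+1}\leftarrow\text{greedy}(Q_k),\qquad Q_{k+1}\leftarrow\sum_{n\ge1}\lambda_n(B_{\pi_{k+1}})^nQ_k+\epsilon_{k+1}.$$

An *error class* $\mathcal E$ is a nonempty, uniformly bounded set of real sequences $(e_k)_{k\in\mathbb Z}$ that is invariant under shifts in both directions. The errors are *admissible* if, for each pair $(s,a)$, the sequence $(\epsilon_k(s,a))_{k\ge1}$ is the restriction of a member of $\mathcal E$. Define

$$E^+=\sup_{e\in\mathcal E}e_0,\qquad E^-=\inf_{e\in\mathcal E}e_0,\qquad \omega=E^+-E^-,$$

$$\chi=(1-\lambda_1)E^++\sup_{e\in\mathcal E}(\lambda_1e_0-e_1),\qquad \Delta=(1-\gamma)\omega+\gamma\chi .$$

## Theorem 1 (Performance bound for an error class)

*For every MDP, every $Q_0$ and all admissible errors,*

$$\|Q^*-Q^{\pi_k}\|_\infty\le\Lambda+O(\gamma^k),\qquad\text{where}\qquad \Lambda=\frac{\gamma\Delta}{(1-\gamma)^2}=\frac{\gamma\,\omega}{1-\gamma}+\frac{\gamma^2\chi}{(1-\gamma)^2}.$$

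*The constant in $O(\gamma^k)$ does not depend on the choice of admissible errors.*

### Proof

**Notations and main idea** The argument refines that of Scherrer and Thiery (2010). For $k\ge1$, let

- $b_k=Q_k-B_{\pi_{k+1}}Q_k$, the Bellman error,
- $c_k=b_k-\epsilon_k$ and $d_k=Q^*-Q_k+\epsilon_k$,
- $\bar b_k=\max c_k+E^+$ and $\bar d_k=\max d_k-E^-$.

Then $b_k\le\bar b_k$ and $Q^*-Q_k\le\bar d_k$. We propagate $c_k$ instead of $b_k$, because this brings $\epsilon_{k-1}$ and $\epsilon_k$ together at the same pair. Below, $k\ge2$.

**An upper bound on $b_k$** Greediness gives $B_{\pi_{k+1}}Q_k\ge B_{\pi_k}Q_k$. Hence

$$\begin{aligned}
c_k&\le(Q_k-\epsilon_k)-B_{\pi_k}(Q_k-\epsilon_k)-\gamma P_{\pi_k}\epsilon_k\\
&=\sum_{n\ge1}\lambda_n(\gamma P_{\pi_k})^nb_{k-1}-\gamma P_{\pi_k}\epsilon_k\\
&=\sum_{n\ge1}\lambda_n(\gamma P_{\pi_k})^nc_{k-1}+\sum_{n\ge2}\lambda_n(\gamma P_{\pi_k})^n\epsilon_{k-1}+\gamma P_{\pi_k}(\lambda_1\epsilon_{k-1}-\epsilon_k).
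\end{aligned}\tag{1}$$

The three terms are at most $\beta\max c_{k-1}$, $(\beta-\gamma\lambda_1)E^+$ and $\gamma(\chi-(1-\lambda_1)E^+)$ respectively. Therefore

$$\bar b_k\le\beta\,\bar b_{k-1}+(1-\gamma)E^++\gamma\chi.\tag{2}$$

**An upper bound on $d_k$** Let $w_j=\sum_{n>j}\lambda_n$, so that $\sum_{j\ge1}w_j\gamma^j=\frac{\gamma-\beta}{1-\gamma}$. We have

$$(B_{\pi_k})^nQ_{k-1}=B_{\pi_k}Q_{k-1}-\sum_{1\le j<n}(\gamma P_{\pi_k})^jb_{k-1},\tag{3}$$

and $B_{\pi_k}Q_{k-1}\ge B_{\pi^*}Q_{k-1}$. It follows that

$$d_k\le\gamma P_{\pi^*}(Q^*-Q_{k-1})+\sum_{j\ge1}w_j(\gamma P_{\pi_k})^jb_{k-1},\tag{4}$$

and so

$$\bar d_k\le\gamma\,\bar d_{k-1}+\frac{\gamma-\beta}{1-\gamma}\,\bar b_{k-1}-E^-.\tag{5}$$

**Conclusion of the proof** Put $\psi_k=\bar d_k+\bar b_k/(1-\gamma)$. Equations 2 and 5 give $\psi_k\le\gamma\psi_{k-1}+\Delta/(1-\gamma)$. Moreover, $\psi_1$ is bounded uniformly over admissible errors. Thus $\psi_k\le\Delta/(1-\gamma)^2+O(\gamma^k)$. Equation 3 with $n=\infty$ gives

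$$0\le Q^*-Q^{\pi_k}\le\gamma\,\bar d_{k-1}+\frac{\gamma}{1-\gamma}\,\bar b_{k-1}=\gamma\psi_{k-1}.\qquad\blacksquare$$

The lower bounds rest on one identity, which explains why no weight other than $\lambda_1$ matters. For a function $W$ of the state, let $(PW)(s,a)$ be its expectation at the next state. Let $T_\pi$ be the Bellman operator of $\pi$ on such functions. For $k\ge1$,

$$Q_k=r+\gamma PW_k+\epsilon_k,\tag{6}$$

where $W_k=\sum_n\lambda_n(T_{\pi_k})^{n-1}V_{k-1}$ and $V_{k-1}(s)=Q_{k-1}(s,\pi_k(s))$.

## Lemma 1 (Two states with the same successor)

*Suppose that $Q_{k-1}=r+\gamma PW_{k-1}+\epsilon_{k-1}$ for some $W_{k-1}$, as is automatic for $k\ge2$. Suppose that $\pi_k$ chooses at $s$ an action $a$ with reward $-g$, and at $s'$ an action $a'$ with reward $-\kappa$. If both actions lead surely to $s$, then*

$$W_k(s')-W_k(s)=g-\kappa+\lambda_1\big[\epsilon_{k-1}(s',a')-\epsilon_{k-1}(s,a)\big].$$

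### Proof

For every $V$, we have $T_{\pi_k}V(s')-T_{\pi_k}V(s)=g-\kappa$. This handles the terms $n\ge2$ of $W_k$, including $n=\infty$. For $n=1$, the form of $Q_{k-1}$ gives

$$V_{k-1}(s')-V_{k-1}(s)=g-\kappa+\epsilon_{k-1}(s',a')-\epsilon_{k-1}(s,a).\qquad\blacksquare$$

## Theorem 2 (The bound is exact for every error class)

*Fix $\gamma$, the weights, an error class $\mathcal E$ and $\eta\in(0,1)$. There is a deterministic MDP with states $0,\dots,N$ and at most three actions per state that has the following property. Let ties be broken by any fixed ordering of the actions. For every $Q_0$ and every $K\ge2$, there are admissible errors and an iteration $k\in[K,K+N]$ such that*

$$\|Q^*-Q^{\pi_k}\|_\infty\ge(1-\eta)\Lambda .$$

### Proof

**Three nearly extremal sequences** We may assume $\Delta>0$. Choose $\Delta'<\Delta$ and $N$ with $\Delta'(1-\gamma^N)\ge(1-\eta)\Delta$. By the definition of $\Delta$ and shift invariance, there are $x,y,z\in\mathcal E$ with

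$$x_1-\gamma\lambda_1E^++\gamma(\lambda_1y_0-y_1)-(1-\gamma)z_1>\Delta'.\tag{7}$$

Indeed, the supremum of the left side is $\Delta$. If $z_1>y_1$, replace $z$ by $y$, which preserves Equation 7. Thus $\kappa=y_1-z_1\ge0$.

**The MDP** Let

$$g_i=\Delta'\,\frac{1-\gamma^i}{1-\gamma},\qquad\text{so that}\qquad g_0=0,\quad g_{i+1}=\gamma g_i+\Delta'.\tag{8}$$

Each state $i$ has an action *stay*, which leads to $i$ with reward $-g_i$. Each state $i\ge1$ also has two actions leading to $i-1$: *move*, with reward $0$, and *toll*, with reward $-\kappa$. The optimal value of every state is $0$. If $\pi$ stays at $i$, then

$$(Q^*-Q^\pi)(i,\text{stay})=\frac{\gamma g_i}{1-\gamma}.\tag{9}$$

**Choosing the errors** The run on $\{0,\dots,i\}$ does not depend on the errors at higher states. We can therefore choose the errors one state at a time. We do so while constructing iterations $k_i\in[K,K+i]$ such that $\pi_{k_i}$ stays at $i$.

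At state $0$, use any member of $\mathcal E$ and put $k_0=K$. Given $k=k_i$, assign shifts of $x$, $y$ and $z$ to *stay*, *toll* and *move* at state $i+1$. Align them so that index $1$ falls on iteration $k$.

If $\pi_k$ stays at $i+1$, put $k_{i+1}=k$. Otherwise $\pi_k$ chooses there an action $a$ leading to $i$, with reward $-\kappa_a$, where $\kappa_a\in\{0,\kappa\}$. Let $p=\epsilon_{k-1}(i+1,a)$. Since $a$ is at least as good as *toll* for $Q_{k-1}$, Equation 6 gives $p-\kappa_a\ge y_0-\kappa$. Hence

$$\lambda_1p-\kappa_a=\lambda_1(p-\kappa_a)-(1-\lambda_1)\kappa_a\ge\lambda_1y_0-\kappa .$$

Lemma 1 now yields

$$W_k(i+1)-W_k(i)\ge g_i+\lambda_1y_0-\kappa-\lambda_1E^+ .$$

At state $i+1$, both *move* and *toll* have $Q_k$-value $\gamma W_k(i)+z_1$. The value of *stay* exceeds this by at least

$$-g_{i+1}+\gamma\big(g_i+\lambda_1y_0-\kappa-\lambda_1E^+\big)+x_1-z_1,$$

which is positive by Equations 7 and 8. So $\pi_{k+1}$ stays at $i+1$, and we put $k_{i+1}=k+1$.

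**Conclusion of the proof** The policy $\pi_{k_N}$ stays at $N$. By Equation 9, its loss is at least $\gamma\Delta'(1-\gamma^N)/(1-\gamma)^2\ge(1-\eta)\Lambda$. $\blacksquare$

**What a constraint can gain** We always have $(1-\lambda_1)\omega\le\chi\le\omega$. The upper bound follows from $e_0\le E^+$ and $e_1\ge E^-$. For the lower bound, take $e_1$ close to $E^-$ and use $e_0\ge E^-$. Therefore

$$(1-\gamma\lambda_1)\,\frac{\gamma\,\omega}{(1-\gamma)^2}\;\le\;\Lambda\;\le\;\frac{\gamma\,\omega}{(1-\gamma)^2}.$$

In particular, when $\lambda_1=0$ only the range of the errors matters. This covers Policy Iteration and Modified Policy Iteration of any depth $m\ge2$. The table gives $\Delta$ for some classes of sequences with values in $[-\epsilon,\epsilon]$.

| Constraint | $\Delta=(1-\gamma)^2\Lambda/\gamma$ |
|---|---|
| none | $2\epsilon$ |
| every sum of consecutive errors lies in $[-\epsilon,\epsilon]$ | $2\epsilon$ |
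| sinusoids of frequency $\theta$, with any phase | $\epsilon\,(2-\gamma-\gamma\lambda_1+\gamma\lvert1-\lambda_1e^{\mathrm i\theta}\rvert)$ |
| drift $\lvert e_{k+1}-e_k\rvert\le\delta$, where $\delta\le2\epsilon$ | $2\epsilon-\gamma\lambda_1(2\epsilon-\delta)$ |
| constant in time | $2\epsilon\,(1-\gamma\lambda_1)$ |

Errors that cancel over time thus bring no improvement for any weights.

Errors that are constant in time create an exact trade-off with the contraction modulus $\beta$ of the evaluation step. Since $\beta\ge\gamma\lambda_1$, their worst-case loss satisfies

$$\Lambda\ge\frac{1-\beta}{1-\gamma}\cdot\frac{2\gamma\epsilon}{1-\gamma}.$$

Equality holds exactly when all the weight is on $n=1$ and $n=\infty$. The geometric weights of $\lambda$ Policy Iteration can be far from this optimum. For $\lambda=1/2$ they give $\Lambda\ge\gamma^2\epsilon/(1-\gamma)^2$, whereas the weights on $\{1,\infty\}$ with the same $\beta$ give $\Lambda\le4\gamma\epsilon/(1-\gamma)$.

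In Theorem 2 the errors depend on $K$. This is unavoidable in general: if all members of $\mathcal E$ have finite support, each single run has zero asymptotic loss. For a fixed bias, one choice of errors works for all initializations and all late iterations.

## Theorem 3 (A fixed bias is harmful from every initialization)

*Fix $\gamma$, the weights, $\epsilon>0$ and $\eta\in(0,1)$. There are a finite deterministic MDP with at most two actions per state and a function $e$ with $\|e\|_\infty=\epsilon$ that have the following property. If $\epsilon_k=e$ for all $k$, then for every $Q_0$ and every way of breaking ties,*

$$\liminf_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\ge(1-\eta)\,\frac{2\gamma(1-\gamma\lambda_1)}{(1-\gamma)^2}\,\epsilon .$$

### Proof

**Notations and main idea** Here $E^\pm=\pm\epsilon$, $\chi=2\epsilon(1-\lambda_1)$ and $\Delta=2\epsilon(1-\gamma\lambda_1)$. Let $\sigma=2\gamma\epsilon(1-\lambda_1)$, and define $g_i$ by Equation 8. Choose $\Delta'<\Delta$ and $M\ge1$ such that

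$$\frac{g_M}{1-\gamma}\ge\frac{(1-\eta)\Delta}{(1-\gamma)^2}\qquad\text{and, if }\lambda_1<1,\qquad\frac{g_M}{1-\gamma}>\frac{\Delta}{(1-\gamma)^2}-\sigma.\tag{10}$$

Take the chain of Theorem 2 with $N=2M$ and without *toll*. Let $e=\epsilon$ on *stay* and $e=-\epsilon$ on *move*. By Equation 9, it suffices to show that every late policy stays at some state $i\ge M$. We show that the choice of *stay* travels up the chain, and that in the upper half it travels exactly one state per iteration.

**The case $\lambda_1=1$** The algorithm is then exact Value Iteration for the reward $r+e$. For this reward, always staying has value $(\epsilon-g_i)/(1-\gamma)$ at $i$. Moving once and then staying is worse by $(\Delta-\Delta')/(1-\gamma)>0$. So always staying is the unique optimal policy for $r+e$, and $\pi_k$ equals it for large $k$. From now on, $\lambda_1<1$.

**Staying travels upward** Let $k\ge2$, and suppose that $\pi_k$ stays at $i$ and moves at $i+1$. Lemma 1 gives $W_k(i+1)-W_k(i)=g_i-2\epsilon\lambda_1$. Hence

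$$Q_k(i+1,\text{stay})-Q_k(i+1,\text{move})=-g_{i+1}+\gamma(g_i-2\epsilon\lambda_1)+2\epsilon=\Delta-\Delta'>0 .$$

We have proved, for $k\ge2$ and $i<N$:

$$\text{if }\pi_k\text{ stays at }i,\text{ then }\pi_k\text{ or }\pi_{k+1}\text{ stays at }i+1.\tag{11}$$

**Neighbours in the upper half do not stay together** Let $(\bar b,\bar d)$ be the fixed point of the recursions in Equations 2 and 5, taken with equality. It satisfies $\bar d+\bar b/(1-\gamma)=\Delta/(1-\gamma)^2$. The right sides of these two equations are at most $\bar b+o(1)$ and $\bar d+o(1)$ respectively. For $i\ge1$, the bounds improve in two situations.

- Suppose $\pi_k$ stays at $i$. At the pair $(i,\text{stay})$, the last term of Equation 1 equals $-\gamma(1-\lambda_1)\epsilon$, whereas we bounded it by $\gamma(1-\lambda_1)\epsilon$. So $b_k(i,\text{stay})\le\bar b-\sigma+o(1)$.
- Suppose $\pi_k$ moves at $i-1$. At the pair $(i,\text{move})$, the term $j=1$ of Equation 4 is $\gamma(1-\lambda_1)\,b_{k-1}(i-1,\text{move})$. The error on *move* is $-\epsilon$, so $b_{k-1}(i-1,\text{move})\le\bar b_{k-1}-2\epsilon$. Hence $(Q^*-Q_k)(i,\text{move})\le\bar d-\sigma+o(1)$.

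Now suppose that $\pi_{k+1}$ stays at $i\ge M$. Then $b_k(i,\text{stay})=g_i+(1-\gamma)Q_k(i,\text{stay})$ and $Q_k(i,\text{stay})\ge Q_k(i,\text{move})$. Since $Q^*(i,\text{move})=0$,

$$\frac{g_i}{1-\gamma}\le\frac{b_k(i,\text{stay})}{1-\gamma}+(Q^*-Q_k)(i,\text{move}).$$

In either situation above, the right side is at most $\Delta/(1-\gamma)^2-\sigma+o(1)$. For large $k$ this contradicts Equation 10, because $g_i\ge g_M$.

So for large $k$, if $\pi_{k+1}$ stays at $i\ge M$, then $\pi_k$ moves at $i$ and stays at $i-1$. If $\pi_{k+1}$ stayed at both $i$ and $i+1$, then $\pi_k$ would both move and stay at $i$. Hence no late policy stays at two consecutive states of $\{M,\dots,2M\}$.

**Conclusion of the proof** Let $k$ be large. The policy $\pi_{k-M}$ stays at $0$, where there is no other action. Applying Equation 11 $M$ times gives $t\in[k-M,k]$ such that $\pi_t$ stays at $M$. From then on, only the second alternative of Equation 11 is possible. Therefore $\pi_k$ stays at $M+k-t$, which lies in $\{M,\dots,2M\}$. $\blacksquare$

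A fixed bias arises whenever linear features represent the transitions exactly but not the reward.

## Corollary 1 (Least-squares fits of multi-step returns)

*Let $\Pi$ be a fixed linear projection onto a space that contains $PW$ for every $W$, and let $\epsilon=\|\Pi r-r\|_\infty$. The iteration $Q_{k+1}=\Pi\sum_n\lambda_n(B_{\pi_{k+1}})^nQ_k$, with $\pi_{k+1}$ greedy for $Q_k$, satisfies*

$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2\gamma(1-\gamma\lambda_1)}{(1-\gamma)^2}\,\epsilon .$$

*For every $\gamma$, all weights, every $\epsilon>0$ and every $\eta\in(0,1)$, there is such an instance, with $\Pi$ an unweighted least-squares projection, on which the limit inferior is at least $1-\eta$ times this bound from every $Q_0$.*

### Proof

The target of the fit has the form $r+\gamma PW$, so the error is $\Pi r-r$ at every iteration. Theorem 1 gives the upper bound.

For the lower bound, take the MDP and the bias $e$ of Theorem 3. For each pair $(s,a)$, add a new state with a single action, the same successor as $(s,a)$, and reward $r(s,a)+2e(s,a)$. Let $\Pi$ average each original pair with its new twin. This is an orthogonal projection, and it fixes every $PW$. The error $\Pi r-r$ equals $e$ on the original pairs and $-e$ on their twins. No transition enters a new state, so Theorem 3 applies on the original pairs. $\blacksquare$

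The corollary concerns regression on the returns. The projected fixed-point form of Least-Squares $\lambda$ Policy Iteration (Thiery and Scherrer, 2010) instead solves

$$Q=\Pi\big[(1-\lambda)B_{\pi_{k+1}}Q_k+\lambda B_{\pi_{k+1}}Q\big].$$

Under the same assumption on $\Pi$, this is exact $\lambda$ Policy Iteration for the reward $\Pi r$, so its asymptotic loss is at most $2\gamma\epsilon/(1-\gamma)$. Regression has $\lambda_1=1-\lambda$, and its worst case exceeds this value by exactly $2\gamma^2\lambda\epsilon/(1-\gamma)^2$.

Finally, for errors of bounded drift, the slack $\eta$ and the long chain can both be removed if we may choose the initialization and the ties.

## Proposition 1 (Equality with two states)

*Let $0\le\delta\le2\epsilon$. For every $\gamma$ and all weights, there are an MDP with two states and two actions, an initialization, a choice of ties, and errors with $\|\epsilon_k\|_\infty\le\epsilon$ and $\|\epsilon_{k+1}-\epsilon_k\|_\infty\le\delta$, such that for all $k\ge1$,*

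$$\|Q^*-Q^{\pi_k}\|_\infty=\frac{2\gamma\epsilon-\gamma^2\lambda_1(2\epsilon-\delta)}{(1-\gamma)^2}.$$

### Proof

Let $\Delta=2\epsilon-\gamma\lambda_1(2\epsilon-\delta)$, $g=\Delta/(1-\gamma)$ and $X=g-\lambda_1(2\epsilon-\delta)$. Note that $g\ge2\epsilon$ and $X\ge0$. In each of the states $0$ and $1$, *stay* has reward $-g$, and *move* leads to the other state with reward $0$.

Let $h_k=k\bmod2$. For $k\ge0$, let $\epsilon_k$ equal $\epsilon$ on *stay*, $\delta-\epsilon$ on $(h_k,\text{move})$, and $-\epsilon$ on $(h_{k+1},\text{move})$. Define $Q_0$ by Equation 6, with $W_0(1)-W_0(0)=X$.

Suppose that $W_k(h_{k+1})-W_k(h_k)=X$. At $h_{k+1}$, the advantage of *stay* over *move* is $-g+\gamma X+2\epsilon=0$. At $h_k$, the advantage of *move* over *stay* is $g+\gamma X-(2\epsilon-\delta)\ge0$. So $\pi_{k+1}$ may stay at $h_{k+1}$ and move at $h_k$. Lemma 1 then gives $W_{k+1}(h_k)-W_{k+1}(h_{k+1})=X$, which completes the induction. Each of these policies has loss $\gamma g/(1-\gamma)$. $\blacksquare$

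## References

Azar, M. G., V. Gómez, and H. J. Kappen (2012). Dynamic policy programming. *Journal of Machine Learning Research 13*.

Bertsekas, D. P. and J. N. Tsitsiklis (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Chan, A., K. De Asis, and R. S. Sutton (2020). Inverse policy evaluation for value-based sequential decision-making. arXiv:2008.11329.

Lesner, B. and B. Scherrer (2013). Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610.

Russo, D. (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

Scherrer, B. and B. Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *Advances in Neural Information Processing Systems 25*.

Scherrer, B. and C. Thiery (2010). Performance bound for Approximate Optimistic Policy Iteration. Technical report, INRIA.

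Thiery, C. and B. Scherrer (2010). Least-squares λ policy iteration: Bias-variance trade-off in control problems. In *Proceedings of the 27th International Conference on Machine Learning*.
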